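# Order-Optimal Linear Rates for the Relaxed Inertial Forward–Backward–Half-Forward Method with Short or Constant Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast the relaxed inertial forward–backward–half-forward method of Zong, Tang and Zhang can be made by tuning its parameters. The problem is $0\in\partial f(x)+Bx+\nabla h(x)$, where $f$ and $h$ are convex, $f+h$ is $\mu$-strongly convex, $\nabla h$ is $1/\beta$-Lipschitz, and $B$ is monotone and $L$-Lipschitz. Put $\ell=L/\mu$ and $\kappa=1/(\beta\mu)$. We assume $1\le\ell\le\kappa$, and we take inertia and relaxation to be nonnegative. For step sizes in the usual range, the best achievable number of iterations per digit of accuracy has order $\min\{\kappa,\ell\sqrt\kappa\}$. The lower bound holds on a single linear problem for all parameter sequences, including adaptive ones, and constant parameters attain it. With constant parameters, no step size, however long, gives a better order. If $f$ is zero or a small multiple of the squared norm and $B$ is affine, long under-relaxed steps do help: the best constant parameters then give the order $\min\{\kappa^{3/5}\ell^{2/5},\ell\sqrt\kappa\}$.

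**Keywords:** forward–backward–half-forward splitting; inertia; relaxation; lower bound; linear convergence

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, and consider the inclusion

$$\text{find}\quad x\in\mathcal H\quad\text{such that}\quad 0\in Ax+Bx+Cx,\tag{1}$$

with $A$ maximal monotone, $B$ monotone and $L$-Lipschitz, and $C$ $\beta$-cocoercive.

The forward–backward–half-forward (FBHF) method of Briceño-Arias and Davis [2] solves (1) by applying Tseng's correction [3] to $B$ alone. Giselsson [4] placed it in a projection framework and proved linear convergence under metric subregularity. Building on [5,6], Zong, Tang and Zhang [1] introduced the relaxed inertial version (RIFBHF):

$$\begin{cases}w_k=z_k+\alpha_k(z_k-z_{k-1}),\\ x_k=J_{\gamma_kA}(w_k-\gamma_k(B+C)w_k),\\ t_k=x_k+\gamma_k(Bw_k-Bx_k),\\ z_{k+1}=(1-\lambda_k)w_k+\lambda_kt_k.\end{cases}\tag{2}$$

For constant parameters, their weak convergence theorem requires

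$$0<\gamma<\chi:=\frac{4\beta}{1+\sqrt{1+16\beta^2L^2}},\qquad 0\le\alpha<1,\qquad 0<\lambda<\psi\,\frac{(1-\alpha)^2}{2\alpha^2-\alpha+1},\tag{3}$$

where $\psi\le2$ depends on $\gamma,\beta,L$. Maulén, Roldán and Vega [7] obtained a condition of the same form in a wider setting. Qin, Tang and Peng [8] proved linear convergence of a momentum-corrected variant. These results do not say how much acceleration (2) can deliver. In the experiments of [1], the clear gains over FBHF occur for $\alpha=0.6$ and $\lambda=0.8$, which violate (3).

The natural setting for this question is $A=\partial f$ and $C=\nabla h$, with $f+h$ $\mu$-strongly convex. Put

$$\kappa=\frac1{\beta\mu},\qquad \ell=\frac L\mu,\qquad\text{and assume throughout that}\quad 1\le\ell\le\kappa .$$

We say that a method has time constant $K$ if its error decays like $e^{-N/K}$. FBHF has a time constant of order $\kappa$. For $B=0$, scheme (2) contains the accelerated proximal gradient method [9,10], whose time constant has order $\sqrt\kappa$. For unconstrained problems, schemes designed around the decomposition $B+\nabla h$ reach $\sqrt\kappa+\ell$ [11,12], which matches the general lower bound of [13].

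The closest earlier results on momentum under a nonsymmetric perturbation are spectral. Niethammer and Varga [14] and Azizian et al. [15] determine optimal rates when the spectrum lies in an ellipse. Those lower bounds concern polynomials in one fixed matrix and do not use the sign of the inertia. The corresponding upper bounds are local for nonlinear problems.

We determine the best order for (2) itself, with global upper bounds. The answers are values of the function

$$K(\Gamma)=\sqrt\kappa\,\min\{\ell,(\mu\Gamma)^{-1/2}\}.\tag{4}$$

Let $\mathcal P$ be the class of problems just described. Let $\mathcal P_0$ be the subclass in which $B$ is affine and $A=\mu_0\,\mathrm{Id}$ for some $\mu_0\in[0,\mu]$. Put $\gamma_*=(\beta/L^4)^{1/5}\ge\beta$. Table 1 summarizes the results.

**Table 1.** Best worst-case time constant of (2), up to absolute constants, for nonnegative inertia and relaxation.

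| Class | Parameters | Time constant | Result |
|---|---|---|---|
| $\mathcal P$ | constant, satisfying (3) | $\kappa$ | Remark 1 |
| $\mathcal P$ | any sequences with $\gamma_k<\chi$ | $K(\beta)=\min\{\kappa,\ell\sqrt\kappa\}$ | Theorems 1, 2 |
| $\mathcal P$ | constant, any $\gamma>0$ | $K(\beta)$ | Theorem 3 |
| $\mathcal P_0$ | any sequences with $\gamma_k\le\Gamma$, where $\Gamma\in[\beta,\gamma_*]$ | $K(\Gamma)$ | Theorems 1, 2, 4 |
| $\mathcal P_0$ | constant, any $\gamma>0$ | $K(\gamma_*)=\min\{\kappa^{3/5}\ell^{2/5},\ell\sqrt\kappa\}$ | Theorem 5 |

For example, at $\ell=\sqrt\kappa$ the general lower bound is $\kappa^{1/2}$, whereas $K(\beta)=\kappa$ and $K(\gamma_*)=\kappa^{4/5}$.

The main tool is a comparison principle for arbitrary parameter sequences. It shows that progress on a weakly damped rotation forces the iteration polynomial to grow at a point of the negative real axis.

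Section 2 collects notation and two lemmas. Section 3 treats bounded variable step sizes, and Section 4 treats long constant ones. Section 5 applies the results to the primal–dual scheme of [1], and Section 6 concludes.

## 2. Preliminaries

We use the notation of [18]. The relation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The letter $c$ denotes a positive absolute constant. We regard $\mathbb C^n$ as a real Hilbert space.

A problem in $\mathcal P$ consists of:

- a function $f\in\Gamma_0(\mathcal H)$ and a convex function $h$ with $1/\beta$-Lipschitz gradient, such that $\phi=f+h$ is $\mu$-strongly convex;
- a monotone $L$-Lipschitz operator $B:\mathcal H\to\mathcal H$.

Its unique solution is denoted by $z^*$. For $\mathcal Q\in\{\mathcal P,\mathcal P_0\}$ and constant parameters $\gamma>0$, $\alpha\ge0$, $\lambda>0$, let

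$$R(\mathcal Q)=\sup\ \limsup_{k\to\infty}\|z_k-z^*\|^{1/k},$$

where the supremum runs over all problems in $\mathcal Q$ and all $z_0,z_1$. Let $R_*(\mathcal Q)$ be the infimum of $R(\mathcal Q)$ over the parameters.

If $\varphi$ is convex with $M$-Lipschitz gradient, then convexity and the descent lemma give

$$\varphi(x)-\varphi(y)\le\langle\nabla\varphi(w),x-y\rangle+\tfrac M2\|x-w\|^2\qquad(x,y,w\in\mathcal H).\tag{5}$$

On $\mathcal P_0$, with $B_0$ the linear part of $B$, scheme (2) reads

$$z_{k+1}=w_k-\sigma_k(\mathrm{Id}-\gamma_kB_0)(\nabla\phi(w_k)+Bw_k),\qquad\sigma_k=\frac{\lambda_k\gamma_k}{1+\gamma_k\mu_0}.\tag{6}$$

We use two normalizations. First, replacing $B$ by $B-Bz^*$ and $h$ by $h+\langle Bz^*,\cdot\rangle$ does not change the iterates. After a translation, we may therefore assume

$$z^*=0,\qquad B0=0,\qquad \phi(0)=0,\qquad\phi\ge\tfrac\mu2\|\cdot\|^2.\tag{7}$$

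Second, we may multiply $f,h,B$ by a positive number and divide the step sizes by it. This rescaling preserves the iterates, $\kappa$ and $\ell$.

The first lemma is a form of the classical Bernstein–Walsh inequality.

**Lemma 1.** *For each $b>0$ there is a probability measure $\nu_b$ on $[0,1/\beta]$ such that, for every $N$ and every polynomial $p$ of degree at most $N$,*

$$|p(-b)|^2\le e^{4N\sqrt{\beta b}}\int|p|^2\,d\nu_b.$$

**Proof.** The map $\Phi(r)=-(1-r)^2/(4\beta r)$ sends the unit circle onto $[0,1/\beta]$. Moreover, $\Phi(e^{-g})=-b$ for $g=2\operatorname{arsinh}\sqrt{\beta b}\le2\sqrt{\beta b}$. Let $\nu_b$ be the image under $\Phi$ of the Poisson measure at $e^{-g}$. Apply the Poisson formula and the Cauchy–Schwarz inequality to the polynomial $r^Np(\Phi(r))$. □

The second lemma records what planar linear problems imply for constant parameters.

**Lemma 2.** *Suppose that $R=R(\mathcal Q)<1$, and put $\sigma=\lambda\gamma$ and $\delta=1-\alpha$. Then:*

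(i) $\sigma<2\beta$.

(ii) *If $\delta\le0$, then $1-R\le2/\kappa$. If $\delta>0$, then $1-R\le2\sigma\mu/\delta$.*

(iii) *Let $\zeta=\sigma(1-i\gamma s)(\eta+is)$, with $0\le s\le L$ and $\mu\le\eta\le1/\beta$. If $0<\delta\le\frac12$ and $\operatorname{Re}\zeta\le\frac12$, then*

$$(\operatorname{Im}\zeta)^2\le8(\delta+\operatorname{Re}\zeta)^2\operatorname{Re}\zeta.$$

**Proof.** The problem $A=0$, $B=is$, $C=\eta$ on $\mathbb C$ belongs to $\mathcal P_0$. By (6), the roots $r_1,r_2$ of

$$p(r)=r^2-(1-\zeta)((1+\alpha)r-\alpha)$$

have modulus at most $R$.

(i) Take $s=0$ and $\eta=1/\beta$. Then $p(-1)=1+(1-\zeta)(1+2\alpha)>0$, so $\zeta<2$.

(ii) Take $s=0$ and $\eta=\mu$. If $\alpha\ge1$, then $R\ge R^2\ge|r_1r_2|\ge1-\sigma\mu$, and (i) applies. If $\alpha<1$, the numbers $1-r_1$ and $1-r_2$ have product $\sigma\mu$ and sum $\delta+(1+\alpha)\sigma\mu\ge\delta$. One of them therefore has modulus at most $2\sigma\mu/\delta$.

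(iii) We may assume $\operatorname{Im}\zeta\ne0$. Put $q=1-\zeta$ and $\varrho=|q|\ge1-\operatorname{Re}\zeta\ge\frac12$. As in the Schur–Cohn test,

$$(1+\alpha)\varrho|1-\alpha q|=\big|r_1(1-|r_2|^2)+r_2(1-|r_1|^2)\big|\le1-|r_1r_2|^2=1-\alpha^2\varrho^2.$$

Square this and use $|1-\alpha q|^2=(1-\alpha\varrho)^2+2\alpha(\varrho-\operatorname{Re}q)$ to obtain

$$2\alpha(1+\alpha)^2\varrho^2(\varrho-\operatorname{Re}q)\le(1-\alpha\varrho)^2(1-\varrho)(1+\varrho+2\alpha\varrho).$$

Since $2\varrho(\varrho-\operatorname{Re}q)\ge(\operatorname{Im}\zeta)^2$, the left side is at least $\frac12(\operatorname{Im}\zeta)^2>0$. Hence $\varrho<1$, and the right side is at most $4(\delta+\operatorname{Re}\zeta)^2\operatorname{Re}\zeta$. □

## 3. The RIFBHF Algorithm with Bounded Step Sizes

We begin with the comparison principle. It needs no upper bound or monotonicity for the inertial parameters.

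**Proposition 1.** *Let $0<\epsilon\le\frac12$ and $\theta=4\epsilon^2$. Let $\alpha_k,b_k\ge0$ and $\zeta_k\in\mathbb C$ satisfy*

$$0\le\operatorname{Re}\zeta_k\le\epsilon\operatorname{Im}\zeta_k,\qquad2\operatorname{Re}\zeta_k\le\theta b_k.$$

*Starting from $\xi_0=\xi_1=y_0=y_1=1$, define*

$$\xi_{k+1}=(1-\zeta_k)(\xi_k+\alpha_k(\xi_k-\xi_{k-1})),\qquad y_{k+1}=(1+b_k)(y_k+\alpha_k(y_k-y_{k-1})).$$

*Then the sequence $|\xi_k|^2y_k^{\theta}$ is nondecreasing.*

**Proof.** By induction, $y_k\ge y_{k-1}\ge1$. Put $v_k=\xi_k-\xi_{k-1}$ and $\omega_k=\xi_k+\alpha_kv_k$. We use the standard identity

$$|\omega_k|^2=|\xi_k|^2+\alpha_k(|\xi_k|^2-|\xi_{k-1}|^2)+\alpha_k(1+\alpha_k)|v_k|^2.\tag{8}$$

*Step 1: a decrease of the modulus forces a long displacement.* Define

$$Q_k=|\xi_k|^2-|\xi_{k-1}|^2-2\epsilon\operatorname{Im}(\xi_k\bar\xi_{k-1}).$$

Since $\bar\xi_k=\bar\omega_k-\alpha_k\bar v_k$, we have

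$$\operatorname{Im}(\xi_{k+1}\bar\xi_k)=\alpha_k\operatorname{Im}(\xi_k\bar\xi_{k-1})-|\omega_k|^2\operatorname{Im}\zeta_k+\alpha_k\operatorname{Im}(\zeta_k\omega_k\bar v_k).$$

Together with (8), this gives

$$\begin{aligned}Q_{k+1}={}&\alpha_kQ_k+2|\omega_k|^2(\epsilon\operatorname{Im}\zeta_k-\operatorname{Re}\zeta_k)\\&+\alpha_k(1+\alpha_k)|v_k|^2+|\zeta_k\omega_k|^2-2\epsilon\alpha_k\operatorname{Im}(\zeta_k\omega_k\bar v_k).\end{aligned}$$

The second line is nonnegative by Young's inequality, so $Q_{k+1}\ge\alpha_kQ_k$. As $Q_1=0$, all $Q_k$ are nonnegative. Therefore

$$|\xi_{k-1}|^2-|\xi_k|^2\le2\epsilon|\xi_k||v_k|.\tag{9}$$

*Step 2: induction.* Since $\theta\le1$, Bernoulli's inequality gives, for $a\ge0$,

$$(1+a)^{-\theta}\le1-\frac{\theta a}{1+a}\le1-\theta a+\theta a^2.\tag{10}$$

Assume $|\xi_k|^2y_k^\theta\ge|\xi_{k-1}|^2y_{k-1}^\theta>0$, which holds for $k=1$. Define $D\ge0$ by

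$$\theta D=\max\{|\xi_{k-1}|^2/|\xi_k|^2-1,\,0\}.$$

Then $\theta D\le(y_k/y_{k-1})^\theta-1\le\theta(y_k/y_{k-1}-1)$, and hence

$$a:=\frac{\alpha_kD}{1+D}\le\alpha_k\Big(1-\frac{y_{k-1}}{y_k}\Big).$$

By (9), $|v_k|^2\ge\theta D^2|\xi_k|^2$. Using (8), the inequalities $D-D^2\le D/(1+D)\le D$, and (10), we obtain

$$\frac{|\omega_k|^2}{|\xi_k|^2}\ge1-\theta\alpha_k(D-D^2)+\theta\alpha_k^2D^2\ge1-\theta a+\theta a^2\ge(1+a)^{-\theta}.$$

Similarly, with $a'=2\operatorname{Re}\zeta_k/\theta\le b_k$,

$$|1-\zeta_k|^2\ge1-2\operatorname{Re}\zeta_k+\epsilon^{-2}(\operatorname{Re}\zeta_k)^2=1-\theta a'+\theta a'^2\ge(1+b_k)^{-\theta}.$$

Multiplying the last two estimates gives $|\xi_{k+1}|^2/|\xi_k|^2\ge(y_{k+1}/y_k)^{-\theta}$. □

In the next theorem the problem is fixed before the parameters. The parameters may therefore be chosen adaptively, or with full knowledge of the problem.

**Theorem 1.** *For every $\Gamma>0$ there are a linear problem in $\mathcal P_0$ and a starting point $z_0=z_1\ne z^*$ with the following property. For all sequences $\alpha_k\ge0$, $\lambda_k\ge0$, $0<\gamma_k\le\Gamma$, and all $N\ge0$,*

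$$\|z_{N+1}-z^*\|^2\ge\tfrac12\,e^{-25N/K(\Gamma)}\,\|z_1-z^*\|^2.\tag{11}$$

**Proof.** Put

$$s=\min\{L,\sqrt{\mu/\Gamma}\},\qquad\rho=\frac{4s^2}{25\mu},$$

so that $K:=K(\Gamma)=s\sqrt\kappa/\mu$. Let $b=\mu$ if $s<5\mu$, and let $b=\mu+\rho$ otherwise. On $\mathcal H=\mathbb C\oplus L^2(\nu_b;\mathbb R)$, define

$$A=\mu\,\mathrm{Id},\qquad B(\xi,p)=(is\xi,0),\qquad C(\xi,p)=(0,\ x\mapsto xp(x)),$$

and take $z_0=z_1=(1,1)$. This problem lies in $\mathcal P_0$, with $z^*=0$ and $\|z_1\|^2=2$.

Write $z_k=(\xi_k,p_k)$. By (6), $\xi_k$ follows the recursion of Proposition 1 with

$$\zeta_k=\sigma_k\big(\mu+\gamma_ks^2+is(1-\gamma_k\mu)\big),$$

and

$$p_{k+1}(x)=(1-\sigma_k(\mu+x))\big(p_k(x)+\alpha_k(p_k(x)-p_{k-1}(x))\big).$$

Thus $p_{N+1}$ is a polynomial of degree at most $N$ with $p_{N+1}(-\mu)=1$.

If $s<5\mu$, then $K<5\sqrt\kappa$. Lemma 1 gives $\int p_{N+1}^2\,d\nu_b\ge e^{-4N/\sqrt\kappa}\ge e^{-20N/K}$, which proves (11).

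Now let $s\ge5\mu$. Put $\epsilon=5\mu/(2s)\le\frac12$, so that $\theta=25\mu^2/s^2$ and $\theta\rho=4\mu$. Since $\gamma_ks^2\le\mu$, we have $\gamma_k\mu\le1/25$, and so

$$0\le\operatorname{Re}\zeta_k\le2\mu\sigma_k\le\epsilon\operatorname{Im}\zeta_k.$$

Proposition 1 applies with $b_k=\rho\sigma_k$, for which $y_k=p_k(-b)$. Hence

$$|\xi_{N+1}|^2\ge p_{N+1}(-b)^{-\theta}.$$

If $\int p_{N+1}^2\,d\nu_b\ge1$, then (11) is immediate. Otherwise, Lemma 1 gives $p_{N+1}(-b)\le e^{2N\sqrt{\beta b}}$. Since $\rho\ge4\mu$, we have $b\le s^2/(5\mu)$, and therefore

$$2\theta\sqrt{\beta b}\le\frac{50}{\sqrt5\,K}\le\frac{25}K.$$

Thus $|\xi_{N+1}|^2\ge e^{-25N/K}$. □

Since $K(a\Gamma)\ge K(\Gamma)/\sqrt a$ for $a\ge1$, Theorem 1 gives, for constant parameters,

$$\gamma\le a\Gamma,\ a\ge1\quad\Longrightarrow\quad1-R(\mathcal P)\le1-R(\mathcal P_0)\le\frac{13\sqrt a}{K(\Gamma)}.\tag{12}$$

We next attain the order $K(\beta)$ with a step size below $\chi$. The proof adapts the usual energy argument for accelerated proximal gradient methods [10].

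**Theorem 2.** *Let $\min\{1,3\ell/\sqrt\kappa\}\le\delta\le1$, and take $\gamma=\beta/10$, $\alpha=1-\delta$, $\lambda=1$. Then, for every problem in $\mathcal P$ and all $z_0,z_1$,*

$$\|z_{N+1}-z^*\|^2\lesssim\kappa\,e^{-cN/(\delta\kappa)}\big(\|z_0-z^*\|^2+\|z_1-z^*\|^2\big).\tag{13}$$

*The smallest admissible $\delta$ gives $\delta\kappa\le3K(\beta)$.*

**Proof.** Assume (7), and rescale so that $\gamma=1$. Then $\beta=10$, $\mu=1/(10\kappa)$ and $L\le1/10$. If $\alpha>0$, then $\delta\ge3\ell/\sqrt\kappa=3\sqrt{10}\,L/\sqrt\mu$. In all cases,

$$\delta^2\ge1/\kappa\ge\mu,\qquad\alpha L\le\alpha\delta\sqrt\mu/8.\tag{14}$$

Put

$$u_k=w_k-z_{k+1},\qquad e_k=Bw_k-Bx_k=z_{k+1}-x_k,\qquad d_k=w_k-x_k=u_k+e_k.$$

From $\|e_k\|\le\|d_k\|/10$ we get $\|e_k\|\le\frac19\|u_k\|$ and $\|d_k\|\le\frac{10}9\|u_k\|$. Since $u_k-Bx_k-\nabla h(w_k)\in\partial f(x_k)$, inequality (5) gives

$$\phi(x_k)-\phi(y)\le\langle u_k-Bx_k,x_k-y\rangle+\tfrac1{20}\|d_k\|^2\qquad(y\in\mathcal H).\tag{15}$$

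Let $k\ge2$. Add $\delta$ times (15) at $y=0$ to $2\alpha$ times (15) at $y=x_{k-1}$. Since $\langle Bx_k,x_k\rangle\ge0$,

$$\begin{aligned}(2\alpha+\delta)\phi(x_k)-2\alpha\phi(x_{k-1})\le{}&\langle u_k,(1+\alpha)x_k-2\alpha x_{k-1}\rangle\\&+2\alpha L\|x_k\|\|x_k-x_{k-1}\|+\tfrac{5(1+\alpha)}{81}\|u_k\|^2.\end{aligned}\tag{16}$$

Put $v_k=z_k-z_{k-1}$, $m_k=z_k-\alpha z_{k-1}$ and $W_k=\frac12\|m_k\|^2+\frac\alpha2\|v_k\|^2$. Then $m_{k+1}=m_k-u_k$ and $v_{k+1}=\alpha v_k-u_k$, so

$$\begin{aligned}\langle u_k,(1+\alpha)z_{k+1}-2\alpha z_k\rangle&=\langle u_k,m_{k+1}+\alpha v_{k+1}\rangle\\&=W_k-W_{k+1}-\tfrac{\alpha(1-\alpha^2)}2\|v_k\|^2-\tfrac{1+\alpha}2\|u_k\|^2.\end{aligned}$$

Replacing $z_{k+1},z_k$ by $x_k,x_{k-1}$ increases the left side by at most $\frac{1+2\alpha}9\|u_k\|^2+\frac19\|u_{k-1}\|^2$.

Next, $x_k-x_{k-1}=\alpha v_k-d_k+e_{k-1}$. By (7) and (14),

$$\begin{aligned}2\alpha L\|x_k\|\|x_k-x_{k-1}\|&\le\tfrac\delta2\phi(x_k)+\tfrac{\alpha\delta}{16}\|x_k-x_{k-1}\|^2\\&\le\tfrac\delta2\phi(x_k)+\tfrac{3\alpha\delta}{16}\Big(\|v_k\|^2+\tfrac{100}{81}\|u_k\|^2+\tfrac1{81}\|u_{k-1}\|^2\Big).\end{aligned}$$

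Insert these estimates into (16). The coefficient of $\|u_k\|^2$ is at most $-\frac{53}{162}(1+\alpha)+\frac{37}{108}\alpha<-\frac14$. The coefficient of $\|u_{k-1}\|^2$ is less than $\frac18$. Hence the energy

$$E_k=2\alpha\phi(x_{k-1})+W_k+\tfrac18\|u_{k-1}\|^2$$

satisfies

$$E_k-E_{k+1}\ge\tfrac\delta8\Delta_k,\qquad\Delta_k:=\phi(x_k)+\alpha\|v_k\|^2+\|u_k\|^2.$$

Since $m_{k+1}=\delta(x_k+e_k)+\alpha v_{k+1}$, relations (7) and (14) give $E_{k+1}\lesssim(\delta^2/\mu)\Delta_k$. Thus $(1+c\mu/\delta)E_{k+1}\le E_k$.

Finally, $\delta z_k=m_k-\alpha v_k$ gives $\|z_k\|^2\lesssim\kappa E_k$. Inequality (15) with $k=1$ and $y=0$ gives

$$0\le\phi(x_1)\le\|u_1\|\|w_1\|-\tfrac12\|u_1\|^2,$$

so $E_2\lesssim\|z_0\|^2+\|z_1\|^2$. This proves (13). □

**Remark 1.** *Condition (3) implies $\lambda\le2(1-\alpha)$ and $\gamma\le2\beta$. By Lemma 2(ii), all constant parameters satisfying it have $1-R(\mathcal P)\le8/\kappa$. Plain FBHF already attains this order, by Theorem 2 with $\delta=1$. A better order thus requires leaving the region (3). With step sizes below $\chi$, Theorems 1 and 2 show that a better order is possible exactly when $\ell\ll\sqrt\kappa$, that is, when $\beta L^2\ll\mu$.*

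**Remark 2.** *For fixed $N$, the measure $\nu_b$ in Theorem 1 can be replaced by its Gauss quadrature with $N+1$ nodes. The problem then has dimension $N+3$.*

## 4. The RIFBHF Algorithm with Long Constant Step Sizes

The bound $K(\Gamma)$ is nonincreasing in $\Gamma$. This suggests taking $\gamma\gg\beta$ and compensating with a small $\lambda$. We show that, for constant parameters, this fails on $\mathcal P$ and succeeds on $\mathcal P_0$ up to $\gamma\asymp\gamma_*$.

The obstruction on $\mathcal P$ is a nonconvergent orbit. We borrow from Goujaud, Taylor and Dieuleveut [16] the idea of realizing a rotating orbit through the squared distance to a convex hull. Our orbit uses two frequencies, so that it can be fitted to both $f$ and $h$.

For $q\in\mathbb C^2$, write $[q]_\vartheta=(q_1e^{i\vartheta},q_2e^{2i\vartheta})$. Products of vectors are taken componentwise.

**Proposition 2.** *Let $a,q\in\mathbb C^2$ satisfy $\operatorname{Re}a_1,\operatorname{Re}a_2\ge1$, $|\operatorname{Im}a_1|\le\frac12$, and*

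$$|q_1|^2\operatorname{Im}a_1+2|q_2|^2\operatorname{Im}a_2=0.$$

*Then, for all real $\vartheta,\vartheta'$,*

$$\langle[aq]_\vartheta,[q]_\vartheta-[q]_{\vartheta'}\rangle\ge\tfrac14\|[q]_\vartheta-[q]_{\vartheta'}\|^2.$$

**Proof.** With $d=\vartheta'-\vartheta$, the left side equals

$$\sum_{j=1}^2|q_j|^2\big((1-\cos jd)\operatorname{Re}a_j-\sin(jd)\operatorname{Im}a_j\big).$$

The sine terms add up to $-|q_1|^2(\operatorname{Im}a_1)\sin d\,(1-\cos d)$. The sum is therefore at least $\frac12\sum_j|q_j|^2(1-\cos jd)$, which is the right side. □

**Theorem 3.** *For constant parameters with unrestricted step size,*

$$1-R_*(\mathcal P)\asymp\frac1{\min\{\kappa,\ell\sqrt\kappa\}}.$$

**Proof.** Theorem 2 gives one inequality. For the other, fix parameters with $R=R(\mathcal P)<1$, and put $\sigma=\lambda\gamma$ and $\delta=1-\alpha$. By Lemma 2(i), $\sigma<2\beta$.

Let $\epsilon>0$ be a small absolute constant. The required bound $1-R\lesssim1/K(\beta)$ holds in each of the following cases:

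- $\gamma\le\beta/\epsilon^3$, by (12);
- $\delta\le0$ or $\delta\ge\epsilon^3\sigma/\beta$, by Lemma 2(ii);
- $\kappa\le\epsilon^{-3}$, because $K(\beta)\le\kappa$.

Suppose that none of these occurs. We construct a problem on $\mathbb C^2$ with $B=0$ and a nonconvergent orbit, which contradicts $R<1$.

*Step 1: the orbit.* Put $m=\epsilon^2/\beta$ and $\omega=\sqrt{\sigma m}$. Then

$$0<\omega<2\epsilon,\qquad0<\delta<\epsilon\omega^2,\qquad\frac1{\gamma m}<\epsilon,\qquad\frac\mu m<\epsilon.$$

For $j=1,2$, let $r_j=e^{ij\omega}$ and

$$Z_j=\frac1{1+\alpha-\alpha/r_j},\qquad U_j=\frac{(1-r_j)(1-\alpha/r_j)Z_j}{\omega^2},\qquad X_j=U_j-\frac1{\gamma m}.$$

Both $U_j$ and $X_j$ equal $j^2+O(\epsilon)$, with absolute implied constants. Define

$$z_k=[Z]_{k\omega},\qquad w(\vartheta)=[(1,1)]_\vartheta,\qquad x(\vartheta)=w(\vartheta)-\gamma m[U]_\vartheta=[-\gamma mX]_\vartheta.$$

Then $z_k+\alpha(z_k-z_{k-1})=w(k\omega)$. Since $1-r_jZ_j=\omega^2U_j=\lambda\gamma mU_j$, we also have

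$$z_{k+1}=(1-\lambda)w(k\omega)+\lambda x(k\omega).$$

Thus $(z_k)$ is an orbit of (2) with $B=0$, provided that

$$m[U]_\vartheta-\nabla h(w(\vartheta))\in\partial f(x(\vartheta))\quad\text{for all }\vartheta.\tag{17}$$

It does not converge, because $\|z_{k+1}-z_k\|$ is a positive constant.

*Step 2: the coefficients.* For real $\tau$, put

$$a_1=1+i\tau,\qquad a_2=1-i\tau\frac{|X_1|^2}{2|X_2|^2},\qquad b_j=U_j+a_jX_j-\frac\mu m.$$

The quantity $\operatorname{Im}b_1+2\operatorname{Im}b_2$ is affine in $\tau$, with constant term $O(\epsilon)$ and slope $\frac34+O(\epsilon)$. Choose $\tau=O(\epsilon)$ so that it vanishes. Then $b_j=2j^2+O(\epsilon)$. For small $\epsilon$, we have $|b_j|\le9$, and Proposition 2 applies to both pairs $(a,-\gamma mX)$ and $(b,(1,1))$.

*Step 3: the functions.* Let $f$ be the indicator function of the closed convex hull of the curve $x(\cdot)$. By Proposition 2,

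$$-m[aX]_\vartheta\in\partial f(x(\vartheta)).\tag{18}$$

Let $p(\vartheta)=w(\vartheta)-2\epsilon^2[b]_\vartheta$, and let $S$ be the closed convex hull of this curve. Since $\|[b]_\vartheta\|$ is constant, Proposition 2 gives

$$\begin{aligned}\langle[b]_\vartheta,p(\vartheta)-p(\vartheta')\rangle&\ge\tfrac14\|w(\vartheta)-w(\vartheta')\|^2-\epsilon^2\|[b]_\vartheta-[b]_{\vartheta'}\|^2\\&\ge(\tfrac14-81\epsilon^2)\|w(\vartheta)-w(\vartheta')\|^2\ge0.\end{aligned}$$

Hence $p(\vartheta)$ is the projection of $w(\vartheta)$ onto $S$. Define

$$h=\tfrac\mu2\|\cdot\|^2+\tfrac1{4\beta}\operatorname{dist}(\cdot,S)^2.$$

This function is $\mu$-strongly convex, and its gradient has Lipschitz constant at most $\mu+1/(2\beta)\le1/\beta$. Moreover,

$$\nabla h(w(\vartheta))=\mu w(\vartheta)+m[b]_\vartheta=m[U+aX]_\vartheta.$$

Together with (18), this gives (17). □

On $\mathcal P_0$, by contrast, Theorem 1 is sharp throughout the range $\beta\le\Gamma\le\gamma_*$. The function $h$ need not be quadratic.

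**Theorem 4.** *Let $\beta\le\Gamma\le\gamma_*$ and $\delta=\sqrt{\beta/\Gamma}$. Take*

$$\gamma=\Gamma/64,\qquad\alpha=1-\delta,\qquad\lambda=\delta^2/64.$$

*Then (13) holds for every problem in $\mathcal P_0$. Consequently, the better of this choice and that of Theorem 2 has a time constant $\lesssim K(\Gamma)$ on $\mathcal P_0$.*

**Proof.** Use the form (6), assume (7), and rescale so that $\sigma_k=1$. The operator $B$ is now linear. The inequality $\Gamma\le\gamma_*$ is equivalent to $(\Gamma L)^4\le\delta^2$. Therefore

$$b:=\gamma L\le\frac{\sqrt\delta}{64},\qquad\gamma\delta^2=64(1+\gamma\mu_0)\in[64,65],\qquad\gamma\delta b^2\le\frac1{63}.\tag{19}$$

Also, $\beta=4096\lambda\gamma\in[4096,4160]$. Thus $\mu\asymp1/\kappa$, and $\nabla\phi$ has Lipschitz constant $M\le2/\beta<1/8$. Put

$$G=\mathrm{Id}-\gamma B,\qquad P=\mathrm{Id}-\gamma^2B^*B,$$

$$v_k=G^{-1}(z_k-z_{k-1}),\qquad q_k=\nabla\phi(w_k),\qquad g_k=q_k+Bw_k.$$

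Then $\|G\|\le65/64$ and $\frac12\mathrm{Id}\preceq P\preceq\mathrm{Id}$. The iteration becomes

$$w_k=z_k+\alpha Gv_k,\qquad v_{k+1}=\alpha v_k-g_k.$$

We use the energy

$$V_k=\gamma\delta\big(\phi(z_k)+\tfrac12\|v_k\|^2\big)+\tfrac\delta2\langle Pz_k,z_k\rangle+\alpha\langle v_k,z_k\rangle.$$

By (5),

$$\phi(z_{k+1})-\phi(z_k)\le\langle q_k,Gv_{k+1}\rangle+\tfrac18\|g_k\|^2.\tag{20}$$

Using $g_k=\alpha(v_k-v_{k+1})-\delta v_{k+1}$ and $Bw_k=g_k-q_k$, and expanding $P$ and $G$, we find

$$\begin{aligned}\langle g_k,w_k\rangle+\gamma\delta\langle q_k,Gv_{k+1}\rangle={}&\alpha\langle v_k-v_{k+1},w_k\rangle-\delta\langle Pw_k,Gv_{k+1}\rangle\\&+\gamma\delta\langle g_k,v_{k+1}\rangle+\mathcal R_k,\end{aligned}\tag{21}$$

where

$$\mathcal R_k=-\gamma\delta\langle(B+B^*)w_k,v_{k+1}\rangle-\gamma^2\delta\langle g_k,BGv_{k+1}\rangle-\gamma^3\delta\langle q_k,B^2v_{k+1}\rangle.$$

Let $n_k=\|v_k\|^2+\|v_{k+1}\|^2$. Substituting $w_k=z_k+\alpha Gv_k$ and $z_{k+1}=z_k+Gv_{k+1}$ gives

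$$\begin{aligned}\langle v_k-v_{k+1},w_k\rangle&\le\langle v_k,z_k\rangle-\langle v_{k+1},z_{k+1}\rangle+2n_k,\\-\langle Pw_k,Gv_{k+1}\rangle&\le\tfrac12\langle Pz_k,z_k\rangle-\tfrac12\langle Pz_{k+1},z_{k+1}\rangle+2n_k.\end{aligned}$$

Since $\alpha^2\le1-\delta$, we also have

$$2\langle g_k,v_{k+1}\rangle\le(1-\delta)\|v_k\|^2-\|v_{k+1}\|^2-\|g_k\|^2.$$

Monotonicity of $B$ gives $\|(B+B^*)w_k\|^2\le4L\langle Bw_k,w_k\rangle$. Cocoercivity of $\nabla\phi$ gives $\|q_k\|^2\le\langle q_k,w_k\rangle$. Applying Young's inequality to each term of $\mathcal R_k$, we obtain

$$\begin{aligned}\mathcal R_k\le{}&\langle Bw_k,w_k\rangle+\tfrac{\gamma\delta}8\|g_k\|^2+\tfrac12\langle q_k,w_k\rangle\\&+\big(\gamma\delta^2b+8\gamma\delta b^2+\tfrac12(\gamma\delta b^2)^2\big)\|v_{k+1}\|^2.\end{aligned}$$

By (19), the last coefficient is at most $2$, and $\gamma\delta\ge64$. Combining these estimates with (20) and (21) yields

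$$\begin{aligned}V_{k+1}-V_k&\le-\tfrac12\langle q_k,w_k\rangle-32\|v_k\|^2-16\|g_k\|^2+4\|v_k\|^2+6\|v_{k+1}\|^2\\&\le-\tfrac12\Delta_k,\qquad\text{where }\Delta_k:=\langle q_k,w_k\rangle+\|v_k\|^2.\end{aligned}$$

The last step uses $\|v_{k+1}\|^2\le2\|v_k\|^2+2\|g_k\|^2$.

By (19) and Young's inequality,

$$\tfrac\delta8\|z_k\|^2\le V_k\lesssim\delta^{-1}(\phi(z_k)+\|v_k\|^2)+\delta\|z_k\|^2.$$

The descent lemma and $\phi(w_k)\le\langle q_k,w_k\rangle$ give $\phi(z_k)\lesssim\Delta_k$. By (7), it follows that $\|z_k\|^2\lesssim\Delta_k/\mu$. Since $\delta^2\ge64/\gamma\ge\mu$, we get $V_k\lesssim(\delta/\mu)\Delta_k$, and hence $V_{k+1}\le(1-c\mu/\delta)V_k$. Finally, $V_1\lesssim(\|z_0\|^2+\|z_1\|^2)/\delta$ and $\delta^{-2}\lesssim\kappa$, which proves (13).

The last assertion follows from $K(\Gamma)=\min\{K(\beta),\delta\kappa\}$. □

Constant step sizes beyond $\gamma_*$ give no further improvement in order.

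**Theorem 5.** *For constant parameters with unrestricted step size,*

$$1-R_*(\mathcal P_0)\asymp\frac1{\min\{\kappa^{3/5}\ell^{2/5},\ \ell\sqrt\kappa\}}.$$

**Proof.** The denominator is $K(\gamma_*)$, so Theorem 4 gives one inequality. For the other, fix parameters with $R=R(\mathcal P_0)<1$, and put

$$\sigma=\lambda\gamma,\qquad\delta=1-\alpha,\qquad b=\gamma_*L=(\beta L)^{1/5}\le1,\qquad\eta=\frac{b^2}{600\beta}.$$

Then $\eta/\mu=\kappa^{3/5}\ell^{2/5}/600\ge K(\gamma_*)/600$. The required bound $1-R\lesssim1/K(\gamma_*)$ holds in each of the following cases:

- $\gamma\le1200\gamma_*$, by (12);
- $\delta\le0$ or $\delta\ge\sigma\eta$, by Lemma 2(ii);
- $\eta<\mu$, because then $K(\gamma_*)<600$.

Suppose that none of these occurs. Since $\beta/\gamma_*=b^4$, we have $\gamma\eta>2$. Lemma 2(i) gives $0<\delta<\sigma\eta<b^2/300$. For $s=b/\gamma\le L$, the number $\zeta$ in Lemma 2(iii) satisfies

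$$\operatorname{Re}\zeta=\sigma\Big(\eta+\frac{b^2}\gamma\Big)\le\tfrac32\sigma\eta,\qquad|\operatorname{Im}\zeta|=\sigma b\Big(\eta-\frac1\gamma\Big)\ge\tfrac12b\sigma\eta.$$

That lemma now gives $\frac14b^2(\sigma\eta)^2\le75(\sigma\eta)^3$. Hence $b^2\le300\sigma\eta<b^2$, a contradiction. □

## 5. Composite Convex Minimization Problem

Consider

$$\min_{x\in\mathcal H}\ f(x)+g(Tx)+h(x).\tag{22}$$

Here $f\in\Gamma_0(\mathcal H)$, $g\in\Gamma_0(\mathcal G)$, the operator $T:\mathcal H\to\mathcal G$ is linear with $\|T\|\le L$, and $h$ is convex with $1/\beta$-Lipschitz gradient. The primal–dual scheme of [1, Corollary 2] uses the monotone+skew model of [17]. It is scheme (2) on $\mathcal H\oplus\mathcal G$, with

$$A=\partial f\times\partial g^*,\qquad B(x,y)=(T^*y,-Tx),\qquad C(x,y)=(\nabla h(x),0).$$

This extra structure does not improve the best order for short steps.

**Corollary 1.** *Consider the problems (22) in which $f$ and $g^*$ are $\mu$-strongly convex. Over all sequences $\alpha_k,\lambda_k\ge0$ and $0<\gamma_k<\chi$, the best worst-case time constant of the primal–dual iterates has order $\min\{\kappa,\ell\sqrt\kappa\}$. The lower bound holds on a single quadratic problem.*

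**Proof.** The product-space problem belongs to $\mathcal P$, and $\beta/10<\chi$. Theorem 2 therefore gives the upper bound.

For the lower bound, take $s$ and $\nu_b$ from the proof of Theorem 1 with $\Gamma=2\beta\ge\chi$. Let $\mathcal H=\mathbb R\oplus L^2(\nu_b;\mathbb R)$ and $\mathcal G=\mathbb R$, and define

$$f=\tfrac\mu2\|\cdot\|^2,\qquad g(y)=\frac{y^2}{2\mu},\qquad h(a,p)=\tfrac12\int xp(x)^2\,d\nu_b(x),\qquad T(a,p)=-sa.$$

Under the identification $\xi=a+iy$, this is the problem of Theorem 1. It remains to note that $K(2\beta)\ge K(\beta)/\sqrt2$. □

## 6. Conclusions

For the class $\mathcal P$ with $1\le\ell\le\kappa$, and for nonnegative inertia and relaxation, the best time constant of RIFBHF has order $\min\{\kappa,\ell\sqrt\kappa\}$. This holds for arbitrary parameter sequences with step sizes below $\chi$, and for constant parameters with any step size. On the subclass $\mathcal P_0$, long under-relaxed constant steps improve the order to $\min\{\kappa^{3/5}\ell^{2/5},\ell\sqrt\kappa\}$, and no constant parameters do better.

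We have not optimized the absolute constants, and we have not treated negative inertia. Theorem 1 also covers variable steps much longer than $\beta$ on $\mathcal P$, and much longer than $\gamma_*$ on $\mathcal P_0$, but we do not determine the best order in those two regimes.
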